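# Limits of MMS Allocation with Item Disposals

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that cannot divide its tasks fairly may leave a few of them undone. Ma and Wu (2026) proved that, for $n\ge4$ agents with additive costs, discarding $n-3$ chores secures every agent her original maximin share (MMS). We study how far this guarantee can be strengthened.

When costs are sums of convex functions of the number of chores taken from each category, we show that the worst-case number of disposals is exactly $n-1$. For gross substitutes costs it lies between $n-1$ and $3n-2$. Any strictly larger class of monotone costs that is closed under minors, direct sums and copying requires $\Omega(m)$ disposals for every fixed $n\ge2$, where $m$ is the number of chores. For additive costs, if chores must be split rather than discarded, the worst-case number of sharings is exactly $n-2$. The same bounds hold for goods, where a good may be copied more than once.

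## 1 Introduction

Platforms for content review and data annotation distribute indivisible tasks among workers who find them burdensome to different degrees. A worker's effort is often not additive: the first few tasks of one kind may be routine, while further ones are tiring. Some tasks also cannot be dropped, although several workers could share them. Both features matter when a platform relies on dropping tasks to treat its workers fairly.

The standard benchmark in this setting is the *maximin share* (MMS) [5]. An agent's MMS is the cost she can ensure by dividing the $m$ chores into $n$ bundles and taking the worst one. Even additive instances may have no allocation that meets every agent's MMS [15].

One remedy keeps the benchmark and changes the supply. For monotone costs, Barman et al. [4] show that $m/e$ disposals suffice and that this is asymptotically tight. Akrami et al. [1] obtain the corresponding result for copies of goods, and a bound of $n-2$ for additive goods. Ma and Wu [17] prove that $n-3$ disposals, or $n-3$ copies, suffice for $n\ge4$ additive agents. Their bound does not depend on $m$, and they propose lowering it to $n-4$, to $n/2$, and eventually to $1$. We ask:

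> *For which costs does a disposal bound independent of $m$ exist, and when is a bound linear in $n$ the best possible?*

### 1.1 Our Results

We show that a mild departure from additivity makes a linear bound optimal, and that independence of $m$ ends at gross substitutes. All terms are defined in Section 2.

**Theorem (Main result).** *Let $n\ge2$, and let all costs be monotone.*

1. *For separable convex costs, $n-1$ disposals always suffice and are sometimes necessary.*
2. *For gross substitutes costs, $3n-2$ disposals always suffice.*
3. *Suppose a class of costs strictly contains the gross substitutes costs and is closed under minors, direct sums and copying. Then it has instances with arbitrarily large $m$ that need $\Omega(m)$ disposals. The constant depends only on $n$ and the class.*
4. *For additive costs, a complete fractional MMS allocation with $n-2$ sharings always exists, and $n-2$ are sometimes necessary.*

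Separable convex costs contain the additive costs and are gross substitutes. So the worst case in part 2 is $\Theta(n)$, and neither the bound of Ma and Wu nor their proposed improvements extend to this class. Marginal costs in $\{0,1,2\}$ already force $\lfloor n/2\rfloor$ disposals. In contrast, supermodular costs with marginals in $\{0,1\}$ need none [3].

Part 4 stays within the additive model. Splitting is a stronger remedy than disposal, since an allocation with $s$ sharings gives one with at most $s$ disposals. The bound $n-2$ survives this strengthening, but the saving from $n-2$ to $n-3$ does not.

Appendix A proves all four parts for goods. Akrami et al. [1] showed that $n-1$ copies can be necessary for submodular valuations, where their upper bound is $m/e$. We obtain that lower bound for separable concave valuations and match it there. We do not determine the number of disposals or copies for additive instances.

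### 1.2 Further Related Work

For additive goods, Farhat [8] shows that $\Omega(\log^*n)$ copies can be necessary. Ezra and Garbuz [7] show that $O(m\sqrt{\log n/n})$ copies suffice. Sandomirskiy and Segal-Halevi [19] study fair division with few sharings under proportionality and envy-freeness. Our additive construction combines the perturbation idea of Kurokawa et al. [15] with the cube of items used in [1].

Gross substitutes are a maximal domain for Walrasian equilibrium, as shown by Gul and Stacchetti [12]. Part 3 is modeled on their theorem.

Our upper bounds use established rounding ideas. Grandoni and Zenklusen [11] round budgeted matchings by moving to a low-dimensional face and patching along curves, and Igarashi and Meunier [14] use a related dimension count for fair division. We combine these ideas with the Hobby–Rice theorem [13] and with rounding one binary digit at a time [16]. For recent work on the additive loss in budgeted matching and matroid intersection, see [21] and its references. We claim no novelty for the linear loss in Lemma 4.5, and prove it in the form that we need.

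## 2 Preliminaries

There are $n\ge2$ agents $N=[n]$ and a set $M$ of $m$ chores. Agent $i$ has a monotone cost function $c_i:2^M\to\mathbb R_{\ge0}$ with $c_i(\emptyset)=0$. We write $\chi_S$ for the indicator vector of $S$, $p(S)=\sum_{e\in S}p_e$ for a vector $p$, and $t_+=\max\{t,0\}$.

**Definition 2.1 (MMS Allocation).** The maximin share of agent $i$ is $\mu_i=\min\max_j c_i(P_j)$, where the minimum is over partitions $(P_1,\dots,P_n)$ of $M$. Disjoint bundles $X_1,\dots,X_n$ form an *MMS allocation* if $c_i(X_i)\le\mu_i$ for all $i$. Each chore outside these bundles is a *disposal*.

**Definition 2.2 (Separable Convex Costs).** The costs are *separable convex* if $M$ is partitioned into categories $C_h$ and
$$c_i(S)=\sum_h f_{ih}(|S\cap C_h|),$$
where each $f_{ih}$ is convex and nondecreasing with $f_{ih}(0)=0$. We extend $f_{ih}$ linearly between consecutive integers. Singleton categories give the additive costs.

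**Definition 2.3 (Gross Substitutes).** A function $c:2^M\to\mathbb R$ is *M♮-convex* if, for all $S,T$ and $a\in S\setminus T$, there is $Y\subseteq T\setminus S$ with $|Y|\le1$ and
$$c(S)+c(T)\ge c((S-a)\cup Y)+c((T+a)\setminus Y).$$
A *gross substitutes (GS) cost* is an M♮-convex cost function. The name reflects that $c$ is M♮-convex exactly when $-c$ satisfies the gross substitutes condition [9].

The sum of an additive function and convex functions of the counts in disjoint categories is M♮-convex [18]. Apart from this, we use only the following characterization.

**Fact 2.4 ([2, 20]).** *A function $c$ is M♮-convex if and only if, whenever $p\in\mathbb R^M$ and $c(\cdot)-p(\cdot)$ has exactly two minimizers $S,T$, we have $|S\setminus T|\le1$ and $|T\setminus S|\le1$.*

**Definition 2.5 (Closure Operations).**

- A *minor* of $c$ is $X\mapsto c(X\cup R)-c(R)$ on the subsets of some $E$ disjoint from $R$.
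- A *direct sum* adds functions on disjoint ground sets, after renaming chores if necessary.
- *Copying* replaces each chore by one or more copies. If $\pi(X)$ is the set of originals represented in $X$, the new cost is $c(\pi(X))+K(|X|-|\pi(X)|)$. Here $K$ is any number at least the largest marginal cost of $c$.

**Definition 2.6 (Sharings).** For additive costs, a *complete fractional allocation* is a matrix $x\ge0$ with $\sum_i x_{ie}=1$ for every $e$. It is MMS if $\sum_e x_{ie}c_i(e)\le\mu_i$ for all $i$. Its number of *sharings* is $\sum_e(|\{i:x_{ie}>0\}|-1)$.

## 3 Separable Convex Costs

We begin with the case in which one disposal suffices for additive costs.

**Four Agents.** Take three heavy chores of cost $4$, and give each agent a home category of four chores. Home chores cost her $1$ each. In any other category, her first chore is free and each further one costs $4$. Her MMS is at most $4$, because she can put all her home chores in the bundle that has no heavy chore.

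In an allocation, the free places absorb only three chores of each category. Four ordinary chores and three heavy chores remain. Each agent can take only one of these seven, so three must be discarded.

The same argument gives the lower bound for every $n$.

**Theorem 3.1.** *Every instance with separable convex costs has an MMS allocation with at most $n-1$ disposals. For every $n\ge2$, some such instance with $n^2+n-1$ chores requires $n-1$ disposals.*

**Lemma 3.2.** *For every integer $2\le\lambda\le n$, some separable convex instance with marginal costs in $\{0,1,\lambda\}$ requires $n-\lceil n/\lambda\rceil$ disposals.*

*Proof.* Let $|C_0|=n-\lceil n/\lambda\rceil$ and $|C_1|=\dots=|C_n|=n$. Define
$$c_i(S)=\lambda|S\cap C_0|+|S\cap C_i|+\lambda\sum_{j\in N-i}(|S\cap C_j|-1)_+ .$$
Agent $i$ forms $n$ bundles, each with one chore from every $C_j$, $j\in N-i$. She adds one chore of $C_0$ to each of $|C_0|$ bundles. She divides $C_i$ among the other $\lceil n/\lambda\rceil$ bundles, with at most $\lambda$ chores in each. Thus $\mu_i\le\lambda$.

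Fix an MMS allocation. Let $s_i=1$ if $X_i\cap C_i\ne\emptyset$, and $s_i=0$ otherwise. Since $c_i(X_i)\le\lambda$, we have
$$u_i:=|X_i\cap C_0|+s_i+\sum_{j\in N-i}(|X_i\cap C_j|-1)_+\le1 .$$
For $j\in N$, the number of allocated chores of $C_j$ is at most
$$(n-1)+s_j+\sum_{i\ne j}(|X_i\cap C_j|-1)_+ .$$
If $s_j=0$, this follows by summing over the agents $i\ne j$. If $s_j=1$, the expression is at least $n=|C_j|$.

Summing over all categories, at most $n(n-1)+\sum_i u_i\le n^2$ chores are allocated. There are $n^2+|C_0|$ chores in total. ∎

**Remark 3.3.** The partitions above never use a second chore of a category $C_j$ with $j\in N-i$. So the lower bound also holds for *additive* costs under agent-specific category caps, with shares computed over partitions that respect the caps.

For the upper bound we use a standard dimension argument, which we also need in Section 6.

**Lemma 3.4.** *Consider $k$ agents and functions $f_{ih}$ on $[0,|C_h|]$ that are linear between consecutive integers. There is $z\ge0$ such that*

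- *$\sum_i z_{ih}=|C_h|$ for every $h$;*
- *$\sum_h f_{ih}(z_{ih})\le\sum_h f_{ih}(|C_h|/k)$ for every $i$;*
- *$\sum_h(k_h-1)_+\le k-1$, where $k_h$ is the number of non-integers among $z_{1h},\dots,z_{kh}$.*

*Proof.* The point $z_{ih}=|C_h|/k$ satisfies the first two conditions. Among all points that do, choose one with the fewest non-integer entries. The perturbations of these entries that preserve each category's sum form a space of dimension $\sum_h(k_h-1)_+$.

Suppose this dimension is at least $k$. Then some nonzero perturbation leaves the costs of the first $k-1$ agents unchanged. Choose its sign so that the last agent's cost does not increase. Moving along it until an entry becomes an integer contradicts our choice. ∎

**Proof of Theorem 3.1.** The lower bound is Lemma 3.2 with $\lambda=n$. For the upper bound, average over an MMS partition of agent $i$. Convexity gives $\sum_h f_{ih}(|C_h|/n)\le\mu_i$.

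Take $z$ from Lemma 3.4, and give agent $i$ exactly $\lfloor z_{ih}\rfloor$ chores of $C_h$. The number of chores left in $C_h$ is an integer and is a sum of $k_h$ fractional parts. It is therefore at most $(k_h-1)_+$, and the total is at most $n-1$. ∎

## 4 Gross Substitutes Costs

**Overview.** We start from a fractional allocation that meets all shares and has few degrees of freedom. It may still contain arbitrarily many fractional chores, but nearly all of them lie in pairs from which an agent must take exactly one. These pairs are the edges of a graph. We round the rest directly, and then round the pairs as a flow.

**Theorem 4.1.** *Every instance with GS costs has an MMS allocation with at most $3n-2$ disposals.*

For $y\in[0,1]^M$, let $\hat c(y)$ be the least expected cost of a random set that contains each $e$ with probability $y_e$. A uniformly random bundle of an MMS partition shows that $\hat c_i(\chi_M/n)\le\mu_i$.

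A *cell* of $c$ is the convex hull of the indicator vectors of the minimizers of $c(\cdot)-p(\cdot)$, for some $p$. The cells cover $[0,1]^M$, and every face of a cell is a cell. On each cell, $\hat c$ is affine and agrees with $c$ at the vertices. By Fact 2.4, if $c$ is M♮-convex, every edge of a cell is parallel to some $\chi_a$ or $\chi_a-\chi_b$.

The following statement does not require monotonicity, so it also applies to goods.

**Proposition 4.2.** *For M♮-convex functions $c_1,\dots,c_n$, there are sets $X_i$ with $c_i(X_i)\le\hat c_i(\chi_M/n)$ and the following property. If $e$ lies in $k_e$ of the sets, then*
$$\sum_e(1-k_e)_+\le3n-2\qquad\text{and}\qquad\sum_e(k_e-1)_+\le3n-2 .$$

Theorem 4.1 follows by keeping each covered chore in just one bundle, which increases no cost.

To prove the proposition, choose cells $Q_i$ of $c_i$ and points $y_i\in Q_i$ with
$$\sum_i y_i=\chi_M,\qquad \hat c_i(y_i)\le\hat c_i(\chi_M/n),$$
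so that $\sum_i\dim Q_i$ is as small as possible. Each $y_i$ then lies in the relative interior of $Q_i$.

Let $W$ be the space of tuples $(z_i)$ with $z_i$ parallel to $Q_i$ and $\sum_i z_i=0$. We have
$$\dim W\le n-1.\tag{1}$$
Otherwise, some nonzero direction in $W$ fixes the first $n-1$ costs and does not increase the last. Following it brings some $y_i$ to a proper face of $Q_i$, a contradiction.

We next decompose each cell. For agent $i$, form a graph on $M\cup\{o\}$. Join $a$ to $b$ if $Q_i$ has an edge parallel to $\chi_a-\chi_b$, and join $a$ to $o$ if it has an edge parallel to $\chi_a$. Let $F_i$ be the set of chores in the component of $o$. Call every other component with at least two chores a *block* of $i$.

**Lemma 4.3.** *The coordinates of $y_i$ in $F_i$ and in the blocks are fractional. All other coordinates are constant on $Q_i$ and equal $0$ or $1$. The coordinate sum over each block is constant on $Q_i$, and*
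$$\dim Q_i=|F_i|+\sum_B(|B|-1).$$
*Moreover, $Q_i$ is the product of its projections to $F_i$, to the blocks, and to the constant coordinates.*

*Proof.* The edge directions span the linear space parallel to $Q_i$, and $y_i$ is in the relative interior. This gives all claims except the last.

Write a linear objective as $w=\sum_B w_B$, with one summand for each part, and let $x$ be a vertex of $Q_i$ maximizing $w$. Each edge at $x$ changes the coordinates of only one part. Hence no such edge increases any $w_B$, and $x$ maximizes every $w_B$. So $Q_i$ and the product of its projections have the same support function, and they are equal. ∎

Let $V$ be the set of chores that are fractional for some agent. Each of them is fractional for at least two agents. Let $H$ be the multigraph on $V$ with one edge for every block of size two of every agent. Let $\beta$ be its cyclomatic number, that is, edges minus vertices plus components.

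Call the sets $F_i$ and the blocks of size at least three *special*, and put
$$\sigma=\sum_i|F_i|+\sum_{\text{special blocks }B}(|B|-2).$$
We use (1) to bound $\sigma$ and $\beta$ together.

**Lemma 4.4.** *We have $\sigma+\beta\le2(n-1)$.*

*Proof.* Let $t$ be the total size of the special sets and $b$ the number of special blocks, so that $\sigma=t-2b$. Suppose $\kappa_1$ components of $H$ meet a special set and $\kappa_0$ do not.

By Lemma 4.3, $\sum_i\dim Q_i=|E(H)|+t-b$. The space $W$ is defined by one equation for each chore in $V$. On each of the $\kappa_0$ components, these equations sum to zero identically. Hence
$$n-1\ge|E(H)|+t-b-(|V|-\kappa_0)=\beta-\kappa_1+t-b .$$

Every chore in $V$ is fractional for two agents, so a tree component has at least two incidences with special sets. At most $\beta$ components are not trees. Thus $2\kappa_1\le t+\beta$, and substituting gives $2(n-1)\ge\beta+t-2b$. ∎

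It remains to round the edges of $H$. We use the Hobby–Rice theorem [13]: for any $n$ integrable functions $g_i$ on an interval, there is a $\pm1$-valued function $s$ with at most $n$ sign changes such that $\int sg_i=0$ for all $i$.

**Lemma 4.5.** *Let $(V,E)$ be a loopless directed multigraph with cyclomatic number $\beta$. Let $E_1,\dots,E_n$ partition $E$, and let $w\in\mathbb R^E$ and $d\in\mathbb Z^V$. For a flow $x\in[0,1]^E$, let $\delta_x(v)$ be $d_v$ plus the net inflow at $v$. For every such $x$, there is $x'\in\{0,1\}^E$ with*
$$\sum_{q\in E_i}w_qx'_q\le\sum_{q\in E_i}w_qx_q\quad(i\in N),\qquad\|\delta_{x'}\|_1\le\|\delta_x\|_1+2(n+\beta).$$

*Proof.* There are finitely many choices of $x'$, so by taking limits we may assume that $x\in(2^{-J}\mathbb Z)^E$ for some $J$.

We allow an edge to be subdivided. Its pieces inherit its flow and its class $E_i$, they divide its weight in proportion to their lengths, and the new vertex has $d_v=0$. This changes neither $\beta$, nor $\|\delta_x\|_1$, nor the $n$ weighted sums.

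*Removing one digit.* Suppose all flows are multiples of $\varepsilon=2^{-j}$, where $j\ge1$. Call an edge *odd* if its flow is an odd multiple of $\varepsilon$. Call a vertex *odd* if it meets an odd number of odd edges. At an odd vertex, $\delta_x(v)$ is an odd multiple of $\varepsilon$, so $|\delta_x(v)|\ge\varepsilon$.

Remove undirected cycles from the odd edges until a forest remains. The removed cycles are edge-disjoint, so there are at most $\beta$ of them. Split the forest into paths so that each odd vertex is an end of exactly one path and no other vertex is an end.

Choose a traversal of each path and cycle, and lay the traversed edges end to end as unit intervals. On an edge $q\in E_i$, let $g_i=w_q$ if the traversal follows the direction of $q$, and $g_i=-w_q$ otherwise. Let $g_i=0$ elsewhere.

Apply the Hobby–Rice theorem and subdivide at the sign changes. Let $h$ be the signed flow that sends one unit along the traversal where $s=1$, and against it where $s=-1$. Both $x+\varepsilon h$ and $x-\varepsilon h$ have entries in $[0,1]\cap2\varepsilon\mathbb Z$, and both have the same $n$ weighted sums as $x$.

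The net inflow of $h$ can be written as $u+u'$. Here $u$ comes from the path ends, so it is $\pm1$ at odd vertices and zero elsewhere. Each sign change and each cycle's starting point contributes at most $2$ to $\|u'\|_1$, so $\|u'\|_1\le2(n+\beta)$. At every vertex,
$$|\delta_x+\varepsilon u|+|\delta_x-\varepsilon u|=2|\delta_x| .$$
Therefore one of the two new flows has imbalance at most $\|\delta_x\|_1+2\varepsilon(n+\beta)$.

Repeating this step for $j=J,\dots,1$ gives a $0/1$ flow on a subdivision. The imbalance has increased by at most $2(n+\beta)$ in total.

*Undoing the subdivision.* Suppose the pieces of an original edge $q$ carry flows $x_1,\dots,x_r$, in order. Set $x'_q=x_l$, where $l$ minimizes $w_qx_l$. No weighted sum increases. The imbalances at the two ends of $q$ change by at most
$$|x_1-x_l|+|x_l-x_r|\le\sum_k|x_k-x_{k+1}| .$$
The right side is the total imbalance of the interior vertices, which disappear. ∎

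**Proof of Proposition 4.2.** By Lemma 4.3, we can round the parts of $y_i$ independently while staying in $Q_i$. On each special set, move to a vertex of the projection that minimizes the agent's affine cost.

On $F_i$, the total increase and the total decrease of the coordinates are each at most $|F_i|$. On a special block $B$ with coordinate sum $r$, the two totals are equal and are at most $\min\{r,|B|-r\}\le|B|-2$. So the positive and negative parts of $\sum_i y_i-\chi_M$ now each sum to at most $\sigma$.

Orient each edge of $H$, and let its flow be the fraction of its head that its owner holds. She holds the complementary fraction of its tail. Thus $\sum_i y_{ie}-1=\delta_x(e)$ for an integer vector $d$. Each agent's cost is affine in the flows on her own edges. Apply Lemma 4.5, with the slopes as weights.

Every $y_i$ is now a vertex $\chi_{X_i}$ of $Q_i$, and no cost has increased. The sum $\sum_e\delta_x(e)$ does not depend on $x$. Hence the positive and negative parts of the imbalance each grow by at most $n+\beta$. By Lemma 4.4, each is at most $\sigma+\beta+n\le3n-2$. ∎

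## 5 Beyond Gross Substitutes

**Overview.** A function that is not GS has two chores that, at suitable prices, should be taken together or not at all. We place such pairs on the edges of a graph without a perfect matching. Quotas for the other agents then cause a fixed loss in each copy of the graph, and each disposal can repay only boundedly many losses.

**Theorem 5.1.** *Let $\mathcal C$ be a class of monotone costs that contains all GS costs and is closed under the operations of Definition 2.5. Suppose $\mathcal C$ contains a function that is not GS. For every $n\ge2$, there is $\gamma>0$ such that $\mathcal C$ has $n$-agent instances with arbitrarily large $m$ that require $\gamma m$ disposals.*

We first extract the pair of chores.

**Lemma 5.2.** *There are a cost $g\in\mathcal C$ on a set $G$, chores $a\ne a'$ in $G$, a vector $p\in\mathbb R^G$, and numbers $\alpha$ and $\eta>0$ such that*

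- *$p_e\ge\eta$ for all $e\in G$;*
- *$g(X)\ge p(X)+\alpha$ for all $X$;*
- *$g(X)\ge p(X)+\alpha+\eta$ if $X$ contains exactly one of $a,a'$;*
- *$G$ has a partition into $n$ possibly empty sets that each satisfy $g(X)=p(X)+\alpha$.*

*Proof.* Take $c\in\mathcal C$ that is not GS. By Fact 2.4, some $c(\cdot)-p(\cdot)$ has exactly two minimizers $S,T$, with $|S\setminus T|\ge2$. Put $A=S\setminus T$ and $B=T\setminus S$. Let $f$ be the minor on $A\cup B$ with $R=S\cap T$.

The function $f(\cdot)-p(\cdot)$ attains its minimum $\alpha$ only at $A$ and $B$. It is at least $\alpha+\eta$ elsewhere, for some $\eta>0$. For $e\in A$, the set $A-e$ is neither $A$ nor $B$, so monotonicity gives
$$p(A)+\alpha=f(A)\ge f(A-e)\ge p(A)-p_e+\alpha+\eta .$$
Thus $p_e\ge\eta$. The same argument applies to $e\in B$.

Obtain $g$ from $f$ by replacing each chore of $B$ with $n-1$ copies, using a sufficiently large $K\ge\max_e p_e$. Give each copy the price of its original. Then $g(X)-p(X)\ge f(\pi(X))-p(\pi(X))$. So both inequalities hold for any two chores $a,a'\in A$. The required partition consists of $A$ and $n-1$ disjoint copies of $B$. ∎

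**Proof of Theorem 5.1.** We use an $n$-regular multigraph $\Gamma$, in which a loop has two ends.

- For even $n$, take one vertex with $n/2$ loops.
- For odd $n$, take a star with $n$ leaves and attach $(n-1)/2$ loops to each leaf.

In both cases, no set of edges has exactly one end at every vertex. For even $n$, this follows from parity. For odd $n$, every leaf would need its star edge, which would give the center $n$ ends.

A *unit* $U$ consists of one copy of $G$ for each edge of $\Gamma$. Place the chores $a,a'$ of that copy at the two ends of the edge. Let $C_v$ be the set of $n$ chores placed at vertex $v$. On $U$, agent $1$ has the direct sum of the copies of $g$. Every other agent has the cost
$$h(X)=p(X)+\eta\sum_{v}\Bigl(\bigl||X\cap C_v|-1\bigr|-1\Bigr).$$
This cost is GS, and it is monotone because $p_e\ge\eta$.

Put $\Lambda=\alpha|E(\Gamma)|-(n-1)\eta|V(\Gamma)|$. Any disjoint bundles $X_1,\dots,X_n\subseteq U$ have total cost at least $p(\bigcup_i X_i)+\Lambda$.

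If the bundles cover $U$, their total cost is at least $p(U)+\Lambda+\eta$. Otherwise, every agent $i\ge2$ would hold exactly one chore of each $C_v$, and hence so would agent $1$. Agent $1$ would also hold both or neither of $a,a'$ on every edge. This contradicts the choice of $\Gamma$.

Now take $nt$ units, with costs summed over the units. By Lemma 5.2, agent $1$ can partition a unit into $n$ parts of total cost $p(U)+n\alpha|E(\Gamma)|$. By putting one chore of each $C_v$ in every part, each other agent can partition it with total cost $p(U)-n\eta|V(\Gamma)|$. Rotating the parts cyclically from one unit to the next gives each agent $n$ bundles of equal cost. Hence
$$\sum_i\mu_i\le nt\,(p(U)+\Lambda).$$

Suppose an MMS allocation has $D$ disposals, and let $p^*=\max_e p_e$. At least $nt-D$ units are fully allocated, so the total cost is at least
$$nt\,(p(U)+\Lambda)-Dp^*+(nt-D)\eta .$$
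It follows that $D\ge nt\,\eta/(\eta+p^*)$. Since $m=nt|U|$, we may take $\gamma=\eta/((\eta+p^*)|U|)$. ∎

## 6 Additive Costs without Disposals

We return to additive costs and require all the work to be done.

**Theorem 6.1.** *Every additive instance has a complete fractional MMS allocation with at most $n-2$ sharings. For every $n\ge2$, some additive instance with $n^n$ chores requires $n-2$ sharings.*

For the lower bound, let $M=[n]^n$, and call $P_{j,t}=\{e:e_j=t\}$ a *slice* in direction $j$. We first choose weights under which only slices fit together exactly.

**Lemma 6.2.** *There is a positive $w\in\mathbb R^M$ such that every slice has weight $1$, and every set of integer weight is a union of slices in one direction.*

*Proof.* Let $L$ be the span of the indicator vectors of the slices. A vector in $L$ has the form $e\mapsto\sum_j\phi_j(e_j)$. If two of the $\phi_j$ are nonconstant, it takes at least three values. So $\chi_S\in L$ only if $S$ is a union of slices in one direction.

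A generic $z\in L^\perp$ has $z(S)\ne0$ for every $S$ with $\chi_S\notin L$. Put $w=n^{1-n}\chi_M+\tau z$. All but finitely many sufficiently small $\tau>0$ give the required weights. ∎

**Proof of Theorem 6.1.** *Lower bound.* Let $r_i(e)=1-n^{n-1}$ if $e_j=1$ for all $j\ne i$, and let $r_i(e)=1$ otherwise. Each slice in direction $i$ contains exactly one chore of the first kind, so $r_i(P_{i,t})=0$.

Set $c_i=w+\varepsilon r_i$, which gives $\mu_i=1$. Choose $\varepsilon>0$ so small that all costs are positive and $\varepsilon mn^{n-1}$ is less than every nonzero distance between a value $w(S)$ and an integer.

Given a complete fractional MMS allocation, join two agents if they share a chore. Suppose a component $K$ of this graph holds the set $S_K$ of chores. Its total cost is at most $|K|$, so $w(S_K)\le|K|$ by the choice of $\varepsilon$. Since $w(M)=n$, equality holds for every component. By Lemma 6.2, each $S_K$ is a nonempty union of parallel slices.

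Suppose there are at least three components. Slices in different directions intersect, so all components use the same direction $j$. Some component $K$ neither contains agent $j$ nor holds $P_{j,1}$. Then $r_i(e)=1$ for all $i\in K$ and $e\in S_K$. The total cost of $K$ is $|K|+\varepsilon|S_K|$, a contradiction.

Thus there are at most two components. Each sharing reduces the number of components by at most one, so there are at least $n-2$ sharings.

*Upper bound.* We use the matching step of Ma and Wu [17, Lemma 3.2]. Fix an MMS partition of agent $n$, and join each agent $i$ to the bundles that cost her at most $\mu_i$. If this graph has a perfect matching, no sharing is needed.

Otherwise, let $S$ be a largest set of agents with fewer than $|S|$ neighbors. It excludes agent $n$. By the cited lemma, $N\setminus S$ can be matched to bundles rejected by all of $S$.

Since $c_i(M)\le n\mu_i$, the remaining chores cost each $i\in S$ at most $|S|\mu_i$. Lemma 3.4, with singleton categories, divides them among $S$ with at most $|S|-1\le n-2$ sharings. ∎

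## 7 Conclusion and Future Directions

We showed that $\Theta(n)$ disposals are necessary and sufficient for gross substitutes costs, and that the exact number is $n-1$ for separable convex costs. Under the closure conditions of Definition 2.5, no larger class has a bound independent of $m$. For additive costs, replacing disposals by sharings makes $n-2$ the exact bound.

We leave a gap between $n-1$ and $3n-2$ for gross substitutes. We know of no instance that needs more than $n-1$ disposals. It would also be interesting to find how few chores can force $n-2$ sharings.

## Declaration for the Use of AI

This paper, including its proofs, was produced by an AI system. It has not been independently verified.

## A MMS with Goods Duplications

Agents now have monotone valuations $v_i$ with $v_i(\emptyset)=0$, and $\mu_i=\max\min_j v_i(P_j)$. An MMS allocation consists of sets $X_i$ that cover $M$ and satisfy $v_i(X_i)\ge\mu_i$. If good $e$ lies in $k_e$ of them, the number of *copies* is $\sum_e(k_e-1)$. Unlike [17], we allow a good to be copied more than once.

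Separable concave valuations [6] use concave functions in Definition 2.2. A valuation $v$ is GS [10] if $-v$ is M♮-convex. The copying operation of Definition 2.5 now gives $v(\pi(X))$.

**Theorem A.1.** *All four parts of the main result hold for goods, with copies in place of disposals and separable concave valuations in part 1.*

*Proof. Part 1.* For the upper bound, apply Lemma 3.4 to $-f_{ih}$. Give agent $i$ exactly $\lceil z_{ih}\rceil\le|C_h|$ goods of $C_h$, dealing the goods in cyclic order. This uses at most $(k_h-1)_+$ copies in $C_h$, and at most $n-1$ in total.

For the lower bound, let $|C_0|=1$ and $|C_j|=n(n-1)$ for $j\in N$. Define
$$v_i(S)=n|S\cap C_0|+|S\cap C_i|+n\sum_{j\in N-i}\min\{|S\cap C_j|,\,n-1\}.$$
Agent $i$ splits each $C_j$, $j\in N-i$, equally among $n$ bundles. She adds $C_0$ to one bundle and $n$ goods of $C_i$ to each of the others. Thus $\mu_i\ge n+n(n-1)^2$.

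Fix an MMS allocation, and put
$$b_i=|X_i\cap C_0|,\qquad s_i=|X_i\cap C_i|,\qquad d_{ij}=(n-1-|X_i\cap C_j|)_+,\qquad d_i=\sum_{j\in N-i}d_{ij}.$$
The MMS condition gives $s_i\ge n(1+d_i-b_i)$. Since $1+d_i-b_i$ is a nonnegative integer, it follows that
$$(s_i-n+1)_+\ge1+d_i-b_i .$$

The number of copies in $C_j$ is nonnegative and is at least $s_j-(n-1)-\sum_{i\ne j}d_{ij}$. It is therefore at least $(s_j-n+1)_+-\sum_{i\ne j}d_{ij}$. The number of copies in $C_0$ is $\sum_i b_i-1$. The total is at least
$$\sum_i\bigl(b_i+(s_i-n+1)_+-d_i\bigr)-1\ge n-1 .$$

*Part 2.* Apply Proposition 4.2 to $c_i=-v_i$, for which $\hat c_i(\chi_M/n)\le-\mu_i$. Assign the uncovered goods arbitrarily.

*Part 3.* As in Lemma 5.2, obtain a minor $f$ for which $f(\cdot)-p(\cdot)$ attains its maximum $\alpha$ only at disjoint sets $A,B$ with $|A|\ge2$. It is at most $\alpha-\eta$ elsewhere. Comparing $A+e$ with $A$ for $e\in B$, and $B+e$ with $B$ for $e\in A$, gives $p_e\ge\eta$.

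After copying $B$, we have $g(X)\le p(X)+\alpha$. We also have $g(X)\le p(X)+\alpha-\eta$ when $X$ contains exactly one of $a,a'$.

Use the units of Section 5, with $-\eta$ in place of $\eta$ in the definitions of $h$ and $\Lambda$. The same partitions give $\sum_i\mu_i\ge nt(p(U)+\Lambda)$. A unit with $k\ge1$ copies yields total value at most $p(U)+\Lambda+kp^*$. A unit without copies yields at most $p(U)+\Lambda-\eta$. So an MMS allocation with $D$ copies has $Dp^*\ge(nt-D)\eta$, as before.

*Part 4.* For the lower bound, use $v_i=w-\varepsilon r_i$. Each component has $w(S_K)\ge|K|$, and hence equality holds. A third component would have total value $|K|-\varepsilon|S_K|<|K|$.

For the upper bound, the matching step leaves each $i\in S$ a value of at least $|S|\mu_i$. Apply Lemma 3.4 to the negated values. ∎
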